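# Minimax Nonparametric Classification: The Price of an Unknown Feature Density

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper studies how much is lost in nonparametric classification when the density $h$ of the feature variable is unknown. The conditional probability $f$ lies in an arbitrary class, $h$ is bounded above and below, and no relation between $f$ and $h$ is assumed. For estimating $f$, and for classification over the usual smoothness classes, Yang (1999) showed that nothing is lost. We show that for classification in general the loss can be a power of the sample size, even for convex classes, and we determine the largest possible loss.**

**Suppose the rate for known $h$ is $n^{-\gamma}$, and $h$ has Hölder smoothness $s$ in $d$ dimensions. The rate is retained for every class if and only if $s\ge d\min(\gamma,1/2)$, up to a logarithmic factor at equality. Below this threshold we find the exact worst-case rate, for any polynomial amount of unlabeled data. We give corresponding sharp rates when only the metric entropy of the densities is known. The upper bounds convert any procedure designed for a known density, by subsampling with random "probabilities" that may be negative.**

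***Index Terms*—Importance weighting, linear approximation, mean error probability regret, metric entropy, minimax rates of convergence, nonparametric classification, unlabeled data.**

## I. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be a random sample of features and labels, with $Y_i\in\{0,1\}$. Let $X_{n+1},\dots,X_N$ be further independent features whose labels are not seen. The case $N=n$ is the usual supervised problem. The features have density $h$ with respect to a known probability measure $\mu$ on $\mathcal X$, and $f(x)=P\{Y=1|X=x\}$. The pair $(f,h)$ ranges over a product $\mathcal F\times\mathcal H$, so knowledge of $h$ rules out no member of $\mathcal F$. Throughout, for a known $A>1$,

$$1/A\le h\le A. \tag{1}$$

Yang [18] developed a minimax theory of this problem for general classes $\mathcal F$. His basic upper bound uses knowledge of $h$. He removes this restriction by means of an $\epsilon$-net that serves for all $h\in\mathcal H$. This gives the optimal rate for estimating $f$, and for classification whenever classification is as hard as estimation. As he points out, however, classification can be much easier. The net then gives the wrong rate, and it is left open whether the faster rate can be attained without knowing $h$. That question is the subject of this paper.

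### A. Minimax Risks With Known and Unknown Density

Let $\delta_f=1\{f\ge1/2\}$ be the Bayes decision. The error probability of a rule $\delta$ exceeds that of $\delta_f$ by

$$\ell(\delta)=\int|2f-1|\,1\{\delta\ne\delta_f\}\,h\,d\mu .$$

For a data-based, possibly randomized classifier, $r(f,h;\delta)=E\ell(\delta)$ is the mean error probability regret. Put

$$r(\mathcal F;\mathcal H;n,N)=\inf_\delta\sup_{f\in\mathcal F,\,h\in\mathcal H}r(f,h;\delta),\qquad r_0(\mathcal F;n)=r(\mathcal F;\{1\};n,n).$$

We write $a_n\preceq b_n$ for $a_n=O(b_n)$, and $a_n\asymp b_n$ when this holds in both directions. By rejection sampling, a polynomial rate is attainable for one known density satisfying (1) exactly when it is attainable for $h=1$. Thus $r_0$ is the benchmark for known $h$.

### B. Does One Need to Know the Feature Density?

Suppose $r_0(\mathcal F;n)\preceq n^{-\gamma}$, and let $\mathcal H$ be a Hölder ball of smoothness $s$ on $[0,1]^d$. If $s>d\min(\gamma,1/2)$, we show that the rate $n^{-\gamma}$ is attainable without knowing $h$, whatever $\mathcal F$ is. No convexity, smoothness, or entropy condition is placed on $\mathcal F$. If $s<d\min(\gamma,1/2)$, then

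$$r(\mathcal F;\mathcal H;n,n)\preceq n^{-\gamma\kappa},\qquad \kappa=\max\left\{\frac{4s}{d+2s},\ \frac{d+4s}{d+2s+2\gamma d}\right\}<1,$$

and this is the exact order for some $\mathcal F$. Unlabeled data restore the rate for all classes when $N$ reaches $n^{\min(\gamma,1/2)d/s}$, and no smaller power suffices. In particular, unlabeled data can improve a minimax classification rate polynomially when $f$ and $h$ are unrelated and $A$ is arbitrarily close to 1.

The natural method is to estimate $h$ and reweight the sample. Combined with a selection step, it is optimal if nothing is known about $\mathcal H$ except its metric entropy. For smooth densities we obtain a better bound, because weights of small bias and large variance turn out to be usable by any procedure. The procedure is regarded as a multilinear function of the indicators of the retained observations, and this function is evaluated at real weights. Its mean square error then depends only on the means and variances of the weights.

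### C. Earlier Work

The gains from unlabeled data in [1] and [12] rest on assumptions that tie $f$ to $h$. Ben-David, Lu, and Pál [2] conjectured that without such a tie the gain is at most a constant factor. Larger gains are known for particular concept classes, with families of feature distributions that are far from one another [4], [6], [7]. Göpfert et al. [8] discuss what is needed to change a minimax rate and give further examples. These papers do not determine the largest gain for a given class of densities.

The closest work concerns one real parameter, the mean response under biased sampling. Robins and Ritov [14] showed that knowledge of the sampling mechanism can be essential there. Robins, Li, Tchetgen Tchetgen, and van der Vaart [13], [15] found the rates under smoothness conditions. Our polynomial correction of a pilot weight follows [13], and perturbing $f$ and $h$ by common random signs follows [15]. Their upper bounds exploit the form of the particular functional, whereas ours apply to every procedure.

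Several other ingredients are borrowed. Rejection sampling for an arbitrary learner appears in [19]. Running a learner on many artificial samples and then selecting appears in [3] and [10]. The second moment identity for multilinear polynomials is standard (see [11]), and Lemma 2 uses Hoeffding's variance calculation for U-statistics [9]. The random codebook in the last proof is Wyner's device [17].

Section II gives upper bounds in terms of metric entropy, and Section III in terms of linear approximation. Section IV derives the rates and shows that they cannot be improved. Examples are in Section V, and all proofs are in Section VI.

## II. Upper Bounds Based on Metric Entropy

Let $\delta_0$ be any classifier that uses $m$ labeled observations. We construct classifiers $\delta$, based on the actual data, for which

$$r(f,h;\delta)\le C\Big\{r(f,1;\delta_0)+b\sqrt{m/n}\;1\{mb^2>1\}+e^{-m/4}+n^{-B}\Big\}. \tag{2}$$

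The number $b$ is specified in each theorem, and $B>0$ is arbitrary but fixed. In Theorems 1 and 2, the positive constants $c$ and $C$ depend only on $A$, $B$, and the constants in the hypotheses. Since (2) holds at each $f$ separately, it also applies to adaptive classifiers and under margin conditions.

Let $M(\epsilon;\mathcal G)$ be the logarithm of the largest size of an $\epsilon$-packing of a class $\mathcal G$ in $L_2(\mu)$. Let $\mathcal H_0$ be the class of all densities satisfying (1).

*Theorem 1:* Let $1\le m\le cn$ and $nb^2\ge\log n$.

1) If $M(b;\mathcal H)\le Nb^2$, there is a classifier satisfying (2) for all $f$ and all $h\in\mathcal H$.
2) If $M(b;\mathcal F)\le nb^2$ and $\mathcal F$ is uniformly bounded away from 0 and 1, there is a classifier satisfying (2) for all $f\in\mathcal F$ and all $h\in\mathcal H_0$.

Part 1) applies to $\mathcal H_0$ with $b=A$. Part 2) shows that the answer to Yang's question, whether classification is easier than estimation, does not depend on knowledge of $h$.

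*Corollary 1:* Let $\mathcal F$ be uniformly bounded away from 0 and 1, with $M(\epsilon;\mathcal F)\asymp\epsilon^{-1/\sigma}$. Let $\epsilon_n=n^{-\sigma/(1+2\sigma)}$ be the $L_2$ rate for estimating $f$. Then $r(\mathcal F;\mathcal H_0;n,n)=o(\epsilon_n)$ if and only if $r_0(\mathcal F;n)=o(\epsilon_n)$.

The amount by which classification is easier does depend on this knowledge, as Theorem 3 will show.

## III. Upper Bounds Based on Linear Approximation

*Assumption 1:* There are $\sigma>0$ and $L\ge1$ with the following property. For every $D\ge1$, there is an orthogonal projection $\Pi_D$ of finite rank in $L_2(\mu)$, with kernel $K_D$, such that

$$\sup_xK_D(x,x)\le LD,\qquad \sup_{h\in\mathcal H}\|h-\Pi_Dh\|_\infty\le LD^{-\sigma}.$$

For Lebesgue measure on $[0,1]^d$, let $\mathcal H^s$ consist of the densities satisfying (1) whose Hölder norm of order $s>0$ is at most a given constant larger than 1. Piecewise polynomials on a regular grid verify Assumption 1 for $\mathcal H^s$ with $\sigma=s/d$.

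*Theorem 2:* Suppose Assumption 1 holds. Let $1\le m\le cn$, and put

$$b=\left(\frac{\lambda m}{nN}\right)^{\sigma},\qquad \lambda=1+\frac{\log n}{\log(N/m)} .$$

1) There is a classifier satisfying (2) for all $f$ and all $h\in\mathcal H$.
2) Suppose $mb^2\le1$, and allow $Y$ to take values in any measurable space. For every statistic $T_0\in[0,1]$ of $m$ observations, there is a statistic $T$ of the actual data such that
$$E_h(T-\vartheta)^2\le C\{E_1(T_0-\vartheta)^2+e^{-m/4}+n^{-B}\}$$
for all $\vartheta\in[0,1]$, all $h\in\mathcal H$, and every conditional law of $Y$ given $X$. The subscript on $E$ is the feature density.

*Remarks:*

1) The factor $\lambda$ is at most $1+\log n$. It is bounded when $N/m$ is at least a fixed positive power of $n$.
2) In Theorem 1, $b$ is an estimation error. Here it is an approximation error, at a dimension that may far exceed the number of observations.
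3) For $\mathcal H^s$ with $s\ne d/2$ and $N=n$, the condition $mb^2\le1$ permits
$$m\asymp\min\{n,\ n^{4s/(2s+d)}\}.$$
In the sense of the theorem, a sample with unknown density is worth this many observations with known density, for classification, testing, and squared error estimation alike. When $T_0$ is a sample mean, the resulting exponent is that of [13] and [15], with the smoothness of the regression function set to zero.

## IV. Rates of Convergence and Their Optimality

Let $N=\lfloor n^\nu\rfloor$ with $\nu\ge1$, and let $\gamma>0$. Define

$$\kappa_1=\min\left\{1,\ \max\left(\tau_1,\frac{1+\tau_1}{1+2\gamma}\right)\right\},\qquad \tau_1=\frac{2\sigma\nu}{1+2\sigma},$$

$$\kappa_2=\min\left\{1,\ \max\left(\frac{2\sigma(1+\nu)}{1+2\sigma},\ \frac{1+2\sigma(1+\nu)}{1+2\sigma+2\gamma}\right)\right\}.$$

Note that $\kappa_2=1$ exactly when $\sigma\nu\ge\min(\gamma,1/2)$. For $\sigma=0$, the condition $M(\epsilon;\mathcal H)\preceq\epsilon^{-1/\sigma}$ is understood to be void.

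*Corollary 2:* Let $\mathcal F$ be any class with $r_0(\mathcal F;n)\preceq n^{-\gamma}$.

1) If $M(\epsilon;\mathcal H)\preceq\epsilon^{-1/\sigma}$ and $\tau_1<1$, then $r(\mathcal F;\mathcal H;n,N)\preceq n^{-\gamma\kappa_1}$. When $\nu=1$ and $\mathcal F$ is uniformly bounded away from 0 and 1, the entropy condition may be placed on $\mathcal F$ instead.
2) Under Assumption 1, $r(\mathcal F;\mathcal H;n,N)\preceq n^{-\gamma\kappa_2}$. In the single case $\nu=1$, $\sigma=\min(\gamma,1/2)$, the bound is multiplied by a power of $\log n$.

Both losses occur in full.

*Theorem 3:* Let $\mu$ be Lebesgue measure on $[0,1]^d$. Fix $A>1$, $\gamma>0$, and $\nu\ge1$.

1) Let $\sigma\ge0$ and $\kappa=\kappa_1<1$. There are classes $\mathcal F$ and $\mathcal H$, with $M(\epsilon;\mathcal H)\preceq\epsilon^{-1/\sigma}$, such that
$$r_0(\mathcal F;n)\asymp n^{-\gamma},\qquad r(\mathcal F;\mathcal H;n,N)\asymp n^{-\gamma\kappa}. \tag{3}$$
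2) Let $\sigma=s/d>0$ and $\kappa=\kappa_2<1$. There is a class $\mathcal F$ for which (3) holds with $\mathcal H=\mathcal H^s$.

In both parts, the members of $\mathcal F$ take values in $[1/8,7/8]$, and $\mathcal F$ can be taken convex if $\gamma<1/2$. In part 1) with $\sigma>0$, it can alternatively be taken to satisfy $M(\epsilon;\mathcal F)\preceq\epsilon^{-1/\sigma}$.

*Remark:* These results determine the worst case over $\mathcal F$, and the extremal classes are built for that purpose. A particular class may lose less. Those satisfying the conditions of [18, Theorem 2] lose nothing. No claim of computational efficiency is made for our procedures.

## V. Examples

Let $\gamma<1/2$. Without unlabeled data, the worst-case rate is $n^{-\min(\gamma,\Gamma)}$, with $\Gamma$ given in the table. The rate $n^{-\gamma}$ is restored for all classes exactly when $\nu\ge\nu_0$. Both statements are subject to the logarithmic exception in Corollary 2.

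| Knowledge of $h$ | $\Gamma$ | $\nu_0$ |
|---|---|---|
| Bounds (1) only | $\dfrac{\gamma}{1+2\gamma}$ | $\infty$ |
| Metric entropy $O(\epsilon^{-1/\sigma})$ | $\dfrac{\gamma(1+4\sigma)}{(1+2\sigma)(1+2\gamma)}$ | $\gamma(2+1/\sigma)$ |
| Hölder ball, $\sigma=s/d$ | $\dfrac{\gamma(1+4\sigma)}{1+2\sigma+2\gamma}$ | $\gamma/\sigma$ |

For instance, take $\gamma=1/3$ and Lipschitz densities in ten dimensions. The worst-case rate is $n^{-1/4}$, and $n^{10/3}$ features restore $n^{-1/3}$. If only the entropy bound of this density class is given, the corresponding figures are $n^{-7/30}$ and $n^4$. With bounds alone, the rate can fall to $n^{-1/5}$.

For $\gamma\ge1/2$, the threshold in the Hölder case does not depend on $\gamma$. When $s>d/2$, every polynomial rate attainable with known $h$, however fast, is attainable with unknown $h$.

## VI. Proofs of the Results

For Theorems 1 and 2 we may assume that $n$ is large, since otherwise the bounds hold by the choice of $C$. Put $n_1=\lfloor n/8\rfloor$ and $N_1=\lfloor N/4\rfloor\ge2n_1$. Take four disjoint parts of the data: a training sample and a validation sample, each of $n_1$ labeled pairs, and two batches of $N_1$ features. Constants may change from line to line, and $\|\cdot\|$ applied to a function is the $L_2(\mu)$ norm.

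Call two laws $P$ and $Q$ *$k$-close* if $P(E)^2\le e^kQ(E)$ and $Q(E)^2\le e^kP(E)$ for all events $E$. By the Cauchy–Schwarz inequality, this holds when $\int(dP/dQ)^2dQ$ and $\int(dQ/dP)^2dP$ are at most $e^k$.

*Lemma 1:* Let $\{\delta_\xi\}$ be a given measurable family of rules, $Q$ a given law for $\xi$, and $k\ge0$. There are classifiers $\delta'$ and $\delta''$, the second using the validation sample, such that for all $(f,h)$ and every $P$ that is $k$-close to $Q$,

$$\ell(\delta')\le4e^k\rho,\qquad E\ell(\delta'')\le3\rho+C\sqrt{(1+k)/n_1},\qquad\text{where }\rho=E_P\ell(\delta_\xi).$$

*Proof of Lemma 1:* Let $\delta'(x)$ be the majority value of $\delta_\xi(x)$ under $Q$. If $\delta'(x)\ne\delta_f(x)$, the event $\{\delta_\xi(x)\ne\delta_f(x)\}$ has $Q$-probability at least $1/2$, hence $P$-probability at least $e^{-k}/4$. Integration gives the first bound.

For the second, draw $J=4+\lceil8ke^k\rceil$ independent values from $Q$, and let $\ell_*$ be the least loss among the corresponding rules. If $\rho=0$, then $\ell_*=0$ almost surely. Otherwise, Markov's inequality and closeness give, for $u\ge1$,

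$$Q\{\ell(\delta_\xi)\le2\rho\}\ge e^{-k}/4,\qquad Q\{\ell(\delta_\xi)>2\rho u\}\le\sqrt{e^k/(2u)}.$$

Use the first inequality for $J-4$ draws and the second for four draws. This yields

$$\Pr\{\ell_*>2\rho u\}\le e^{-2k}\cdot e^{2k}/(4u^2).$$

Hence $E\ell_*\le3\rho$. Let $\delta''$ be the rule with fewest validation errors. By Hoeffding's inequality, selection adds at most $\sqrt{2\log(2J)/n_1}$ to the expected loss (cf. [5, Ch. 8]). This proves Lemma 1.

A polynomial is multilinear if it has degree at most one in each variable. Suppose $U(w)=\sum_Sc_S\prod_{i\in S}(w_i-p_i)$, and the $W_i$ are independent with means $p_i$. By orthogonality,

$$EU(W)^2=\sum_Sc_S^2\prod_{i\in S}\operatorname{Var}W_i. \tag{4}$$

The next lemma shows that one sample can stand in for many independent ones when a multilinear polynomial is to be evaluated.

*Lemma 2:* Let $X_1',\dots,X_{N_1}'$ be i.i.d., and let $u\le N_1$. Suppose $(\phi_1(X_1'),\dots,\phi_u(X_1'))$ has mean $y$ and covariance matrix at most $\operatorname{diag}(\Lambda_1,\dots,\Lambda_u)$ in the positive semidefinite order, where $\Lambda_i>0$. For multilinear $U$, let $\mathcal AU$ be the average of

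$$U\big(\phi_1(X'_{\iota(1)}),\dots,\phi_u(X'_{\iota(u)})\big)$$

over all injections $\iota:\{1,\dots,u\}\to\{1,\dots,N_1\}$. Then $E(\mathcal AU)^2\le EU(V)^2$, where the $V_i$ are independent normal variables with means $y_i$ and variances $e\Lambda_i/N_1$.

*Proof of Lemma 2:* After an affine change of each variable, we may assume $y=0$ and $\Lambda_i=1$. Write $U(w)=\sum_Sc_S\prod_{i\in S}w_i$. The terms of degree $j$ contribute to $\mathcal AU$ the U-statistic with symmetric kernel

$$H_j(x_1,\dots,x_j)=\frac1{j!}\sum_{i_1,\dots,i_j\ \mathrm{distinct}}c_{\{i_1,\dots,i_j\}}\phi_{i_1}(x_1)\cdots\phi_{i_j}(x_j).$$

The kernel is centered in each argument. These U-statistics are therefore orthogonal, with second moments $\binom{N_1}{j}^{-1}EH_j^2$.

The map $z\mapsto\sum z_i\phi_i$ is a contraction from $\mathbb R^u$ into $L_2$, and so is its $j$th tensor power. Hence $EH_j^2\le\sum_{|S|=j}c_S^2/j!$. Finally,

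$$j!\binom{N_1}{j}\ge(N_1!)^{j/N_1}\ge(N_1/e)^j.$$

Thus $E(\mathcal AU)^2\le\sum_Sc_S^2(e/N_1)^{|S|}$, and (4) proves Lemma 2.

We now describe the subsampling. Let $\mathcal D$ consist of the training sample, the first batch, and any randomization used by $\delta_0$ or $T_0$. Denote the training features by $X_1,\dots,X_{n_1}$.

A *weighting* is a linear functional $\mathcal E$ on the multilinear polynomials in $n_1$ variables, computed from $\mathcal D$ and the second batch, with $\mathcal E1=1$. Let $G$ be an event determined by $\mathcal D$ and $h$. We say that $\mathcal E$ has *accuracy $b_1$ on $G$* if, for each value of $\mathcal D$ in $G$, there are independent variables $W_i$ such that

$$E\{(\mathcal EU)^2|\mathcal D\}\le EU(W)^2\quad\text{for all multilinear }U, \tag{5}$$

$$\operatorname{Var}W_i\le\frac{n_1}{8Am},\qquad \sum_{i=1}^{n_1}\Big(EW_i-\frac1{h(X_i)}\Big)^2\le n_1b_1^2. \tag{6}$$

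The $W_i$ appear only in the analysis, and their law may depend on $h$.

*Lemma 3:* Suppose $4Am\le n_1$ and $\mathcal E$ has accuracy $b_1$ on $G$. For any statistic $T_0\in[0,1]$ of $m$ observations, one can compute statistics $T_\xi$, $\xi\in\mathbb R^{n_1}$, without using the validation sample, such that for all $\vartheta\in[0,1]$,

$$E\{1_G\,E_P(T_\xi-\vartheta)^2\}\le E_1(T_0-\vartheta)^2+e^{-m/4}. \tag{7}$$

Here $P$ is a law for $\xi$ that depends only on $\mathcal D$ and $h$, and on $G$ it is $8Amb_1^2$-close to the standard normal law $Q$.

*Proof of Lemma 3:* For $z\in\{0,1\}^{n_1}$, let $U(z)$ be the value of $T_0$ on the first $m$ training pairs with $z_i=1$. Set $U(z)=0$ if there are fewer than $m$ such pairs. Extend $U$ to a multilinear polynomial on $\mathbb R^{n_1}$.

Put $p=2m/n_1$ and $p_i=p/h(X_i)$, so that $p/A\le p_i\le1/2$. Given $\mathcal D$, let the $Z_i$ be independent Bernoulli$(p_i)$ variables. Unconditionally, each pair is retained with probability $p$. Given the retained indices, the retained pairs are i.i.d. with feature density 1. A binomial variable with mean $2m$ is below $m$ with probability at most $e^{-m/4}$. Therefore

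$$E(U(Z)-\vartheta)^2\le E_1(T_0-\vartheta)^2+e^{-m/4}. \tag{8}$$

Put $\eta^2=p/(4A)$ and define

$$T_\xi=\mathcal E\big[w\mapsto U(pw+\eta\xi)\big].$$

On $G$, let $P$ be normal with identity covariance and mean $\Delta$, where $\Delta_i=(p/\eta)(1/h(X_i)-EW_i)$. Then $P$ and $Q$ are $|\Delta|^2$-close, and $|\Delta|^2\le8Amb_1^2$ by (6).

Take $\xi\sim P$ independent of $W$. The variables $pW_i+\eta\xi_i$ are independent and have means $p_i$. Their variances are at most $p/(2A)\le p_i(1-p_i)$. Apply (5) for each $\xi$, integrate over $\xi$, and use (4). On $G$ this gives

$$E\{E_P(T_\xi-\vartheta)^2|\mathcal D\}\le E\{(U(Z)-\vartheta)^2|\mathcal D\}.$$

Together with (8), this proves Lemma 3.

Apply Lemma 3 at each $x$, with $T_0=\delta_0(x)$ and $\vartheta=\delta_f(x)$, and set $\delta_\xi(x)=1\{T_\xi(x)\ge1/2\}$. An error at $x$ requires $4(T_\xi(x)-\delta_f(x))^2\ge1$. Hence

$$E\{1_GE_P\ell(\delta_\xi)\}\le4A\,r(f,1;\delta_0)+4e^{-m/4}.$$

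Now condition on all data except the validation sample and apply Lemma 1. Use $\delta'$ if $mb^2\le1$ and $\delta''$ otherwise. Since $\ell\le1$, we conclude that (2) holds whenever a weighting has accuracy $b_1$ on $G$ with

$$mb_1^2\le C\max(1,mb^2),\qquad \Pr(G^c)\le Cn^{-B}. \tag{9}$$

*Proof of Theorem 1:* For part 1), a maximal $b$-packing of $\mathcal H$ is a $b$-net with at most $e^{Nb^2}$ members. Let $\hat h$ minimize $\|u\|^2-2N_1^{-1}\sum u(X_i')$ over this net, where the sum runs over the first batch.

Choose a member $u^*$ within $b$ of $h$. If $\|u-h\|\ge2b$, the difference of the criteria at $u$ and $u^*$ is an average of bounded i.i.d. terms. Their mean is at least $\frac34\|u-h\|^2$ and their variance is at most $9A\|u-h\|^2$. By Bernstein's inequality, the difference is nonpositive with probability at most $\exp(-N\|u-h\|^2/C)$. A union bound and $Nb^2\ge\log n$ give $\|\hat h-h\|\le Cb$, except with probability $n^{-B}$.

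Set $\mathcal EU=U(1/\hat h(X_1),\dots,1/\hat h(X_{n_1}))$. Then (5) holds with the constants $W_i=1/\hat h(X_i)$. Given $\hat h$ as above, the summands in (6) are bounded and i.i.d., with mean at most $Cb^2$. Since $nb^2\ge\log n$, Bernstein's inequality bounds their sum by $Cn_1b^2$, except with probability $n^{-B}$. Thus (9) holds.

For part 2), let $\hat f$ be the least squares estimator over a maximal $b$-packing of $\mathcal F$, based on the training sample. Choose a member $u^*$ within $b$ of $f$. If $\|u-f\|\ge2Ab$, the difference of the squared errors of $u$ and $u^*$ has mean at least $\|u-f\|^2/(2A)$ and variance at most $C\|u-f\|^2$. As before, $\|\hat f-f\|\le Cb$, except with probability $n^{-B}$.

Let $\xi$ be a sample of $m$ labeled pairs, together with the randomization of $\delta_0$, and let $\delta_\xi$ be $\delta_0$ trained on it. Let $Q$ and $P$ be the laws of $\xi$ under $(\hat f,1)$ and $(f,1)$. Then

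$$\int\Big(\frac{dP}{dQ}\Big)^2dQ=\Big(1+\int\frac{(f-\hat f)^2}{\hat f(1-\hat f)}\,d\mu\Big)^m\le e^{Cmb^2},$$

and the same bound holds with $P$ and $Q$ exchanged. Since $E_P\ell(\delta_\xi)\le A\,r(f,1;\delta_0)$, Lemma 1 gives (2). This proves Theorem 1.

*Proof of Corollary 1:* One direction follows from $1\in\mathcal H_0$. For the other, apply part 2) with $b$ a large multiple of $\epsilon_n$ and $m=\lfloor tn\rfloor$, where $0<t<c$ is fixed. This gives $\limsup r(\mathcal F;\mathcal H_0;n,n)/\epsilon_n\le C\sqrt t$. Let $t\to0$.

*Proof of Theorem 2:* We construct a weighting satisfying (9). Put $\zeta=N^{-\sigma/(1+2\sigma)}$ and $h_i=h(X_i)$.

*Pilot weights.* Let $D_0=N^{1/(1+2\sigma)}$. Average $K_{D_0}(x,\cdot)$ over the first batch, and truncate the result to $[1/A,A]$ to obtain $\hat h(x)$. The terms are bounded by $LD_0$ and have variance at most $ALD_0$. The bias before truncation is at most $L\zeta$. Put $a_i=1/\hat h(X_i)$ and $e_i=1-a_ih_i$. Bernstein's inequality and a union bound give, except with probability $n^{-B}$,

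$$\max_i|e_i|\le C\zeta\log N. \tag{10}$$

*Covariance bounds.* We use the matrix Chernoff inequality [16]. Let $S$ be a sum of independent positive semidefinite $q\times q$ matrices of norm at most $R$, with $\|ES\|\le a$. Then

$$\Pr\{\|S\|\ge\Lambda\}\le q(ea/\Lambda)^{\Lambda/R}\qquad\text{for }\Lambda\ge ea.$$

Let $\varphi$ be the vector of functions in an orthonormal basis for the range of $\Pi_D$. The matrix $\mathbf K_D=(K_D(X_i,X_j))_{i,j\le n_1}$ has the same norm as $\sum_i\varphi(X_i)\varphi(X_i)^T$. For this sum, $q$ and $R$ are at most $LD$, and we may take $a=An$. Hence

$$\Pr\{\|\mathbf K_D\|\ge\Lambda\}\le LD\,(eAn/\Lambda)^{\Lambda/(LD)}\qquad\text{for }\Lambda\ge eAn. \tag{11}$$

With a small constant $c_2\le1$ to be fixed below, set

$$D_1=N^{(1+\sigma)/(1+2\sigma)},\quad\Lambda_1=e^2AN,\qquad \Lambda_2=\frac{c_2nN}{m},\quad D_2=\frac{\Lambda_2}{2(B+1)L\lambda}.$$

For $(D_1,\Lambda_1)$, the bound (11) is at most $n^{-B}$ for large $n$. If $c$ is small in terms of $c_2$, then $eAn/\Lambda_2\le(m/N)^{1/2}$, and $D_2\ge1$ for large $n$. Since $(m/N)^\lambda=m/(nN)$, the bound for $(D_2,\Lambda_2)$ is at most

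$$LD_2\{m/(nN)\}^{B+1}\le n^{-B}.$$

Let $G$ be the event that (10) holds and $\|\mathbf K_{D_j}\|\le\Lambda_j$ for $j=1,2$. Then $\Pr(G^c)\le3n^{-B}$.

Consider the $2n_1$ functions $K_{D_1}(X_i,\cdot)$ and $K_{D_2}(X_i,\cdot)$ of a feature from the second batch. Given $\mathcal D$, their means are $y_i=\Pi_{D_1}h(X_i)$ and $y_i'=\Pi_{D_2}h(X_i)$. The two diagonal blocks of their covariance matrix are at most $A\mathbf K_{D_1}$ and $A\mathbf K_{D_2}$. On $G$, the whole matrix is therefore at most $2A\operatorname{diag}(\Lambda_1I,\Lambda_2I)$.

*The weighting.* Define

$$R_i(v,v')=a_i+a_i(2-a_iv)(1-a_iv').$$

If $U$ is multilinear, so is $U(R_1(v_1,v_1'),\dots,R_{n_1}(v_{n_1},v_{n_1}'))$, as a polynomial in $2n_1$ variables. Let $\mathcal EU$ be the result of applying the average $\mathcal A$ of Lemma 2 to this polynomial, with the functions above and the second batch.

On $G$, inequality (5) holds with $W_i=R_i(V_i,V_i')$. Here all $V_i$ and $V_i'$ are independent, with means $y_i$ and $y_i'$, and

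$$\operatorname{Var}V_i\le C,\qquad\operatorname{Var}V_i'\le Cc_2n/m.$$

The numbers $a_i,y_i,y_i'$ are bounded. By (4), $\operatorname{Var}W_i\le C(1+c_2n/m)$, where $C$ does not depend on $c$ or $c_2$. Choosing first $c_2$ and then $c$ small gives the variance bound in (6).

For the bias, $EW_i=R_i(y_i,y_i')$, and direct expansion gives

$$1-h_iEW_i=e_i^3+e_ia_i^2h_i(y_i-h_i)+a_i^2h_i(2-a_iy_i)(y_i'-h_i).$$

Since $D_1^{-\sigma}=\zeta^{1+\sigma}$ and $D_2^{-\sigma}\le Cb$, on $G$ the right side is bounded in absolute value by

$$C(\zeta^3\log^3N+\zeta^{2+\sigma}\log N+b)\le C(\zeta^2+b).$$

So the weighting has accuracy $b_1=C(\zeta^2+b)$. If $b\ge\zeta^2$, then (9) is immediate. If $b<\zeta^2$, then $m/N^2<N^{-2/(1+2\sigma)}$, which says that $m\zeta^4<1$. Again (9) holds, and part 1) follows.

For part 2), let $T$ be a median of $T_\xi$ under $Q$, truncated to $[0,1]$. The event $\{|T_\xi-\vartheta|\ge|T-\vartheta|\}$ has $Q$-probability at least $1/2$. On $G$, the laws $P$ and $Q$ are $k$-close with $k\le C$, so

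$$(T-\vartheta)^2\le4e^kE_P(T_\xi-\vartheta)^2.$$

Now apply (7), whose proof did not use that $Y$ is binary. This proves Theorem 2.

*Proof of Corollary 2:* In part 1), put $\kappa=\kappa_1$ and $\tau=\tau_1$. In part 2), put $\kappa=\kappa_2$ and $\tau=2\sigma(1+\nu-\kappa)$. In both cases the definitions give

$$\kappa-\tau\le\max(0,\,1-2\gamma\kappa),\qquad\text{with equality if }\kappa<1. \tag{12}$$

Take $m=\lfloor c'n^\kappa\rfloor$ with $c'$ small, and a classifier $\delta_0$ with maximum risk $O(m^{-\gamma})$.

Theorem 1 applies with $b^2$ a large multiple of $n^{-\tau}$. Theorem 2 has $b^2\preceq n^{-\tau}$ provided $\lambda$ is bounded. By (12), either $mb^2\le1$ or $mb^2/n\preceq n^{-2\gamma\kappa}$. Then (2), with $B>\gamma$, gives the claim.

The factor $\lambda$ is unbounded only if $\nu=\kappa=1$. If then $\sigma>\min(\gamma,1/2)$, inequality (12) is strict and absorbs this factor. If $\sigma=\min(\gamma,1/2)$, take $m=\lfloor c'n/\log n\rfloor$ instead. This proves Corollary 2.

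*Proof of Theorem 3:* We work with $g=2f-1$. Split the cube into $\mathcal X_1=\{x_1<1/3\}$ and its complement $\mathcal X_2$. On $\mathcal X_1$, the function $g$ will be positive, and certain integrals of it will determine $g$ on $\mathcal X_2$. These integrals are easy to estimate when $h$ is known, but an unknown $h$ can hide them.

*The class.* Divide the unit cube into $9^d$ equal subcubes. Choose four of them, $O_1,\dots,O_4$, whose closures are disjoint and lie in the open cube. Let $\psi$ be smooth and compactly supported in the open cube, with $|\psi|\le1$, $\int\psi=0$, and values $1,1,-1,-1$ on $O_1,\dots,O_4$. Let $\chi$ have values $1,-1,1,-1$ on these subcubes and vanish elsewhere. Then

$$\int\chi=\int\chi\psi=\int\chi^2\psi=0,\qquad q:=\int\chi^2>0. \tag{13}$$

A cell of level $j\ge1$ is a grid cube of side $9^{-j}$, and has volume $v_j=9^{-dj}$. Let $\psi_j$ and $\chi_j$ consist of copies of $\psi$ and $\chi$, with the argument rescaled, on all cells of level $j$.

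Let $\tau$ be as in the preceding proof, and define the geometric sequence $t_j$ by $v_j=t_j^{-(1+\nu-\kappa)}$. Put $\alpha_j=t_j^{-\gamma\kappa}$. Choose integer powers of 3, $k_j\ge1$ and $w_j\le1/3$, and amplitudes $\beta_j$, as follows. In both parts, $k_j\asymp t_j^{\kappa-\tau}$. Further,

- in part 1), $w_j\asymp t_j^{-\tau}$ and $\beta_j=c_1$;
- in part 2), $w_j=1/3$ and $\beta_j=c_1v_j^\sigma$.

Here $0<c_1\le\min(1/4,1-1/A)$ is a small constant. Put $m_j=k_j/(w_j\beta_j^2)$. Equality in (12) gives

$$m_j\asymp t_j^\kappa,\qquad \alpha_j\asymp m_j^{-\gamma},\qquad v_j/m_j\asymp t_j^{-1-\nu},\qquad \alpha_j^2/k_j\preceq t_j^{-1}. \tag{14}$$

Use only levels $j\ge j_0$, with $j_0$ so large that $w_j/k_j\ge v_j$ and $\sum_j\alpha_j\le1/2$. At level $j$, choose disjoint blocks $E_{jl}\subset\mathcal X_1$, $1\le l\le k_j$, each a union of cells of level $j$ with total volume $w_j/k_j$. Partition $\mathcal X_2$ into $k_j$ sets $I_{jl}$ of equal volume. Define the linear functionals

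$$\theta_{jl}(g)=\frac{8k_j}{qw_j\beta_j}\int_{E_{jl}}g\chi_j\,d\mu .$$

Let $\Theta=[-1,1]$ if $\gamma<1/2$, and $\Theta=\{-1,0,1\}$ otherwise. Let $\mathcal F$ consist of all $f=(1+g)/2$ such that

$$\tfrac14\le g\le\tfrac34\ \text{ on }\mathcal X_1,\qquad \theta_{jl}(g)\in\Theta\ \text{ for all }j,l,\qquad g=\sum_{j,l}\alpha_j\theta_{jl}(g)1_{I_{jl}}\ \text{ on }\mathcal X_2 .$$

This class is convex if $\gamma<1/2$, and its members have the stated range.

*Upper bound for known density.* From $m$ observations with $h=1$, estimate $\theta_{jl}$ by averaging

$$\frac{8k_j}{qw_j\beta_j}(2Y-1)\chi_j(X)1_{E_{jl}}(X)$$

and taking the nearest point of $\Theta$. The terms are unbiased. Their absolute values and their variances are at most $Cm_j$. The mean absolute error is thus at most $C\min(1,\sqrt{m_j/m})$ when $\Theta=[-1,1]$. By Bernstein's inequality, it is at most $C\exp\{-m/(Cm_j)\}$ when $\Theta=\{-1,0,1\}$.

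Predict 1 on $\mathcal X_1$, and use the sign of the resulting estimate of $g$ on $\mathcal X_2$. The regret is at most the sum over $j$ of $\alpha_j$ times the above error bound. By (14) and the geometric growth of $t_j$, this sum is $O(m^{-\gamma})$ in both cases. Corollary 2 then gives the upper bound for unknown density as well.

*The alternatives.* Fix a level $j$, and omit this index from $\alpha,\beta,k,w,v$. Let $\theta\in\{-1,1\}^k$. Let $\omega$ be a function equal to $1$ or $-1$ on each cell of the blocks of level $j$, and zero elsewhere. Put

$$h_\omega=1+\beta\omega\psi_j,\qquad g_{\theta,\omega}=\begin{cases}\frac12+\frac18\theta_l\chi_j(\beta-\omega\psi_j)&\text{on }E_{jl},\\[2pt] \frac12&\text{elsewhere on }\mathcal X_1,\\[2pt] \alpha\theta_l&\text{on }I_{jl}.\end{cases}$$

Each $h_\omega$ is a density satisfying (1). In part 2), $\beta=c_19^{-js}$, so $h_\omega\in\mathcal H^s$ when $c_1$ is small.

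By (13), $\theta_{jl}(g_{\theta,\omega})=\theta_l$. On $\mathcal X_1$, the function $g_{\theta,\omega}-1/2$ has mean zero on each cell of level $j$, and is constant on each cell of level $j+1$. The first property makes the functionals of lower levels vanish, and the second does the same for higher levels. So $g_{\theta,\omega}$ defines a member of $\mathcal F$. The same is true of $g_{\theta,0}$, obtained by putting $\omega=0$.

We use the following form of Assouad's argument. Let $\theta$ be uniformly distributed. Suppose that changing any one coordinate changes the law of the data by at most $1/2$ in Kullback–Leibler (K-L) divergence. By Pinsker's inequality, the total variation distance is at most $1/2$. Every classifier then differs from the Bayes decision at each $x\in\mathcal X_2$ with probability at least $1/4$. Since $h=1$ on $\mathcal X_2$, its average regret is at least $\alpha/6$.

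*Lower bound for known density.* For $m$ observations under $(g_{\theta,0},1)$, the divergence is at most $Cm(w\beta^2+\alpha^2)/k\le Cm/m_j$. Choose $j$ so that $m_j$ is comparable to a sufficiently large multiple of $m$. This gives $m^{-\gamma}\preceq r_0(\mathcal F;m)$.

*Lower bound for unknown density.* Let $n_j=t_j/K$ and $N_j=n_j^\nu$, with $K$ a large constant. Observe independent Poisson numbers of labeled and unlabeled points, with means $2n_j$ and $2N_j$. Let the signs in $\omega$ be independent and uniform. Given $\theta$, the data in different cells of $\mathcal X_1$ and in the different sets $I_{jl}$ are independent. Changing $\theta_l$ affects only $I_{jl}$ and the cells of $E_{jl}$. The set $I_{jl}$ contributes at most $Cn_j\alpha^2/k$ to the K-L divergence.

Consider one cell of $E_{jl}$. Because $\psi_j^2=1$ wherever $\chi_j\ne0$, on this cell

$$h_\omega\,(g_{\theta,\omega}-\tfrac12)=-\tfrac18(1-\beta^2)\,\theta_l\,\omega\chi_j\psi_j .$$

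Take as reference the model $h=1$, $g=1/2$, which gives the cell the same total intensity. The likelihood ratio of the points in the cell is $\Phi(\omega,\theta_l\omega)$, where

$$\Phi(u,u')=\prod_i\big(1+u\beta\psi_j(X_i)+u'z_i\big).$$

Here $z_i=0$ for an unlabeled point, and for a labeled point

$$z_i=-\frac{(2Y_i-1)(1-\beta^2)\chi_j(X_i)\psi_j(X_i)}{8\{1+(2Y_i-1)/2\}},\qquad|z_i|\le\frac14 .$$

For $u,u'\in[-1,1]$, every factor lies in $[1/2,3/2]$.

Let $S$ be the number of points in the cell and $S_1$ the number of labeled ones. After averaging over $\omega$, the likelihood ratios for $\theta_l=\pm1$ are

$$L_\pm=\tfrac12\{\Phi(1,\pm1)+\Phi(-1,\mp1)\}\ge2^{-S}.$$

Their difference satisfies

$$|L_+-L_-|=\frac12\left|\int_{-1}^1\!\int_{-1}^1\frac{\partial^2\Phi}{\partial u\,\partial u'}\,du\,du'\right|\le\beta S_1(S-1)(3/2)^S .$$

We have $S_1(S-1)\le2^S$. Also $ES=2(n_j+N_j)v\le4$, because $\kappa<1$. The chi-square divergence of the two mixtures, which bounds their K-L divergence, is therefore at most

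$$\beta^2E\{S_1(S-1)9^S\}=81\beta^2\,(ES_1)(ES)\,e^{8ES}\le C\beta^2n_jN_jv^2 .$$

A block contains $w/(kv)$ cells. By (14), the total divergence is at most

$$C\big(n_jN_jv/m_j+n_j\alpha^2/k\big)\le C/K,$$

which is below $1/2$ for large $K$. So the average regret in this experiment is at least $\alpha_j/6$.

Given a large $n$, take the least $j$ with $n_j\ge n$. Then $\alpha_j\asymp n^{-\gamma\kappa}$. The Poisson experiment contains $n$ labeled and $N-n$ unlabeled observations, except with probability $2e^{-n/4}$. Hence $n^{-\gamma\kappa}\preceq r(\mathcal F;\mathcal H;n,N)$ for any $\mathcal H$ containing all the $h_\omega$. This proves part 2), and part 1) for $\sigma=0$.

*Reducing the entropy.* For part 1) with $\sigma>0$, draw $J_j=\lceil64e^{8N_jw_j}\rceil$ independent sign patterns $\omega$ at level $j$. Let $\hat P_\theta$ be the law of the Poisson data averaged over these patterns, and $\bar P_\theta$ the law averaged over all patterns.

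The density under any one pattern is at most $3^{S^*}$ times that under $\bar P_\theta$, where $S^*$ is the number of points in all blocks of level $j$. This count is Poisson with mean at most $4N_jw_j$. The expected chi-square divergence of $\hat P_\theta$ from $\bar P_\theta$ is thus at most

$$E3^{S^*}/J_j\le1/64.$$

Fix a choice of patterns for which the total variation distance, averaged over $\theta$, is at most $1/16$. The error probabilities in Assouad's argument remain at least $1/8$, so the lower bound keeps its order.

Let $\mathcal H$ consist of the density 1 and the chosen densities of all levels. Those of level $j$ are within $\sqrt{w_j}/4$ of 1. All levels with $w_j\le\epsilon^2$ therefore contribute at most one point to an $\epsilon$-packing. There are $O(\log(1/\epsilon))$ other levels, and for each of them

$$\log J_j\preceq t_j^{\nu-\tau}\asymp w_j^{-1/(2\sigma)}\le\epsilon^{-1/\sigma}.$$

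Hence $M(\epsilon;\mathcal H)\preceq\epsilon^{-1/\sigma}$.

Finally, (3) remains true if $\mathcal F$ is reduced to the functions used in the two lower bounds. Level $j$ then has at most $2^{k_j}(J_j+1)$ members, and $k_j\preceq t_j^{\nu-\tau}$. They all lie within $C\sqrt{w_j}$ of one function that does not depend on $j$, because $\alpha_j^2\preceq k_j/t_j\preceq w_j$. The same count gives $M(\epsilon;\mathcal F)\preceq\epsilon^{-1/\sigma}$. This proves Theorem 3.

## REFERENCES

[1] M. Azizyan, A. Singh, and L. Wasserman, "Density-sensitive semisupervised inference," *Ann. Statist.*, vol. 41, pp. 751–771, 2013.

[2] S. Ben-David, T. Lu, and D. Pál, "Does unlabeled data provably help? Worst-case analysis of the sample complexity of semi-supervised learning," in *Proc. COLT*, 2008, pp. 33–44.

[3] G. M. Benedek and A. Itai, "Learnability with respect to fixed distributions," *Theoret. Comput. Sci.*, vol. 86, pp. 377–389, 1991.

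[4] M. Darnstädt, H. U. Simon, and B. Szörényi, "Unlabeled data does provably help," in *Proc. STACS*, 2013.

[5] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*. New York: Springer-Verlag, 1996.

[6] R. M. Dudley, S. R. Kulkarni, T. Richardson, and O. Zeitouni, "A metric entropy bound is not sufficient for learnability," *IEEE Trans. Inform. Theory*, vol. 40, pp. 883–885, 1994.

[7] A. Golovnev, D. Pál, and B. Szörényi, "The information-theoretic value of unlabeled data in semi-supervised learning," in *Proc. ICML*, 2019.

[8] C. Göpfert, S. Ben-David, O. Bousquet, S. Gelly, I. Tolstikhin, and R. Urner, "When can unlabeled data improve the learning rate?" in *Proc. COLT*, 2019.

[9] W. Hoeffding, "A class of statistics with asymptotically normal distribution," *Ann. Math. Statist.*, vol. 19, pp. 293–325, 1948.

[10] M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan, "Realizable learning is all you need," in *Proc. COLT*, 2022.

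[11] E. Mossel, R. O'Donnell, and K. Oleszkiewicz, "Noise stability of functions with low influences: Invariance and optimality," *Ann. of Math.*, vol. 171, pp. 295–341, 2010.

[12] P. Rigollet, "Generalization error bounds in semi-supervised classification under the cluster assumption," *J. Mach. Learn. Res.*, vol. 8, pp. 1369–1392, 2007.

[13] J. Robins, L.&nbsp;Li, E. Tchetgen, and A. van der Vaart, "Higher order influence functions and minimax estimation of nonlinear functionals," in *Probability and Statistics: Essays in Honor of David A. Freedman*. Inst. Math. Statist., 2008, pp. 335–421.

[14] J. M. Robins and Y. Ritov, "Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models," *Statist. Med.*, vol. 16, pp. 285–319, 1997.

[15] J. Robins, E. Tchetgen Tchetgen, L.&nbsp;Li, and A. van der Vaart, "Semiparametric minimax rates," *Electron. J. Statist.*, vol. 3, pp. 1305–1321, 2009.

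[16] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, pp. 389–434, 2012.

[17] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inform. Theory*, vol. IT-21, pp. 163–179, 1975.

[18] Y. Yang, "Minimax nonparametric classification—Part I: Rates of convergence," *IEEE Trans. Inform. Theory*, vol. 45, pp. 2271–2284, 1999.

[19] B. Zadrozny, "Learning and evaluating classifiers under sample selection bias," in *Proc. ICML*, 2004.
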